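\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}

\begin{document}

\begin{center}
{\Large\bf Worst-Case Efficiency of Controls Started at an Endemic Equilibrium of an Arboviral Disease Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\small\centerline{\bf Abstract}
Abboubakar, Kamgang and Tieudjo rank combinations of five controls of an arboviral disease by an efficiency index, the percentage of the cumulated burden that is averted. Controls let susceptible humans accumulate, so this index can be negative. We ask how negative it can be, over all time-dependent controls. The population starts at an endemic equilibrium, and vaccination is assumed to be used only while it lowers the number of susceptibles. Without disease-induced death, we obtain an explicit formula for the worst case, which involves only the endemic susceptible fraction and the horizon measured in human lifetimes. Up to an explicit horizon, the formula is the exact infimum over all controls and all remaining parameters. For longer horizons it is exact in the limit of short infections, with an explicit error term. Again without disease-induced death, no control causes extra infections amounting to more than $17.2\%$ of the population, and vaccination alone never has negative efficiency. If the assumption on vaccination is dropped, the waning term of the model makes the index unbounded below. Finally, with disease-induced death, the index exceeds $-100\%$ whenever an explicit mortality feedback number is at most $1/2$. This covers every case fatality up to $1/2$. For higher fatality it covers the upper endemic branch, apart from an explicit interval next to its lower end.
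}

\section{Introduction}

Dengue, chikungunya and other arboviral diseases are endemic in many tropical regions. The measures used against them are of two kinds:
\begin{itemize}
\item[(i)] vaccination, which creates immunity;
\item[(ii)] personal protection, treatment, adulticides and larvicides, which reduce transmission without immunizing susceptible people.
\end{itemize}
While a measure of the second kind is in force, births replenish the susceptible class. When the measure is relaxed, the outbreak that follows may more than cancel the earlier gain.

In \cite{AKT}, Abboubakar, Kamgang and Tieudjo include all five measures in an SEIR--SEI model with an aquatic phase, built on \cite{Moulay}. They derive thresholds for the backward bifurcation caused by disease-induced death. They then compare optimal strategies over twenty days, using the efficiency index of \cite{YF,DC}. All the values that they report are positive.

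Several studies show that the sign can change over longer periods. McLean and Anderson \cite{MA} describe the ``honeymoon'' period after the start of vaccination and the resurgence that ends it; see also \cite{CA}. Okamoto and co-workers \cite{OGL} find in simulations that transient vector control can increase cumulated incidence. The closest work to ours is that of Hollingsworth, Okamoto and Lloyd \cite{HOL}, who name this the \emph{divorce effect}. They study it for prescribed campaigns in several models, mainly by simulation, and explain it by the loss of herd immunity under non-immunizing controls. The picture of a slow build-up of susceptibles followed by one outbreak comes from these works, and the final size relation which describes that outbreak is classical \cite{KM}.

To our knowledge, none of these works determines the worst outcome over \emph{all} control schedules. This is the question treated here. It is not obvious that one campaign is the worst case, since repeated campaigns could resonate with the natural oscillation of the disease. Moreover, with disease-induced death an outbreak increases the number of vectors per human, and so reinforces itself.

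We work from an endemic equilibrium, under a sign condition \eqref{V} on the net effect of vaccination. Without disease-induced death, we prove that one campaign followed by one outbreak is the worst case. This holds exactly up to an explicit horizon, and up to an error which vanishes for short infections at all horizons (Theorems~\ref{upper} and~\ref{attained}). In the same setting we bound the number of extra infections uniformly in time, and we show that vaccination alone causes none (Theorem~\ref{vacc}). With disease-induced death, we prove that the burden is never doubled, provided that a mortality feedback number $\rho$ is at most $1/2$ (Theorem~\ref{death}). The proofs use the function $\zeta-1-\log\zeta$, familiar from Lyapunov theory for epidemic models \cite{Kor}, in integral inequalities evaluated at times when the cumulated excess sets a record.

The paper is arranged as follows. Section~\ref{model} recalls the model. Sections~\ref{nodeath} and~\ref{withdeath} state the results without and with disease-induced death. Section~\ref{num} gives numerical values, and a conclusion follows. The proofs of the theorems are in the appendices.

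\section{The controlled model and its basic properties}\label{model}

The model of \cite{AKT} has human classes $S_h,E_h,I_h,R_h$ with sum $N_h$, adult vector classes $S_v,E_v,I_v$ with sum $N_v$, and eggs, larvae and pupae $E,L,P$. The controls are measurable functions $u_1,\dots,u_5$ with values in $[0,1]$. They represent vaccination, personal protection, treatment, adulticide and larvicide. With $\chi=1-\alpha_1u_2$, the equations are
\begin{equation}\label{sys}
\begin{aligned}
\dot S_h&=\Lambda_h-(\chi\lambda_h+\mu_h+u_1)S_h+\omega u_1R_h,\\
\dot E_h&=\chi\lambda_hS_h-(\mu_h+\gamma_h)E_h,\\
\dot I_h&=\gamma_hE_h-[\mu_h+(1-\alpha_2u_3)\delta+\sigma+\alpha_2u_3]I_h,\\
\dot R_h&=(\sigma+\alpha_2u_3)I_h+u_1S_h-(\mu_h+\omega u_1)R_h,\\
\dot S_v&=\theta P-(\chi\lambda_v+\mu_v+c_mu_4)S_v,\\
\dot E_v&=\chi\lambda_vS_v-(\mu_v+\gamma_v+c_mu_4)E_v,\\
\dot I_v&=\gamma_vE_v-(\mu_v+c_mu_4)I_v,\\
\dot E&=\mu_b(1-E/\Gamma_E)N_v-(s+\mu_E+\eta_1u_5)E,\\
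\dot L&=sE(1-L/\Gamma_L)-(l+\mu_L+\eta_2u_5)L,\\
\dot P&=lL-(\theta+\mu_P)P,
\end{aligned}
\end{equation}
where
\[
\lambda_h=\frac{a\beta_{hv}(\eta_vE_v+I_v)}{N_h},\qquad
\lambda_v=\frac{a\beta_{vh}(\eta_hE_h+I_h)}{N_h}.
\]
We take $\eta_h,\eta_v\in[0,1)$, $\alpha_1,\alpha_2,\delta\in[0,1]$ and $\omega\ge0$. The other parameters are positive. The bound $\delta\le1$ (per day) holds in all the examples of \cite{AKT}. It ensures that treatment does not lengthen the infectious period. We write $\mu=\mu_h$ and keep the notation
\[
k_3=\mu+\gamma_h,\quad k_4=\mu+\delta+\sigma,\quad k_8=\mu_v,\quad k_9=\mu_v+\gamma_v,
\]
\[
k_{10}=\eta_hk_4+\gamma_h,\quad k_{11}=\eta_vk_8+\gamma_v,\quad N_h^0=\Lambda_h/\mu .
\]
The duration of a transmission cycle is measured by
\[
m=\frac1{k_3}+\frac1{k_4}+\frac1{k_8}+\frac1{k_9}.
\]

\subsection{Endemic equilibria}

\emph{Throughout the paper, the initial state is an endemic equilibrium of the model without controls}, that is, an equilibrium with positive components. Its components carry a star. Set
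\[
\varepsilon=\lambda_h^*,\qquad r=\frac{N_h^0}{S_h^*}=1+\frac{\varepsilon}{\mu},\qquad
b=\frac{\lambda_v^*}{k_8},\qquad f=\frac{\delta\gamma_h}{k_3k_4},\qquad
\rho=\frac{fS_h^*}{N_h^*}\le f .
\]
Here $b$ is the ratio of infected to susceptible vectors, and $f$ is the probability that an infection is fatal. We call $\rho$ the \emph{mortality feedback number}. Let
\[
\mathcal R_0^2=\frac{a^2\beta_{hv}\beta_{vh}k_{10}k_{11}N_v^*}{k_3k_4k_8k_9N_h^0},\qquad
c_0=\frac{a\mu\beta_{vh}k_{10}}{k_3k_4k_8},
\]
so that $\mathcal R_0$ is the basic reproduction number of \cite{AKT}. With $\zeta=1/r$, the equilibrium equations give $N_h^*=N_h^0(1-f+f\zeta)$, $b=c_0(1-\zeta)/(1-f+f\zeta)$ and $\mathcal R_0^2N_h^0S_h^*=(1+b)(N_h^*)^2$. Hence, when the vector population has a positive equilibrium, the endemic equilibria correspond to the roots $\zeta\in(0,1)$ of
\begin{equation}\label{equil}
\mathcal R_0^2\,\zeta=(1-f+f\zeta)\,[1-f+f\zeta+c_0(1-\zeta)].
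\end{equation}
If $\delta=0$, then $1/r$ is the susceptible fraction, $b=c_0(1-1/r)$ and $\mathcal R_0^2=r(1+b)$. In this case we may use $(r,b)$ as parameters in place of $(\Lambda_h,\beta_{vh})$.

\subsection{The efficiency index and the rebound}

For a horizon $t_f>0$, the efficiency index of \cite{AKT} is
\[
\FF=100\left(1-\frac{1}{I_h^*t_f}\int_0^{t_f}I_h\,dt\right).
\]
The number of human infections up to time $t$ is $\mathcal C(t)=\int_0^t\chi\lambda_hS_h$. Without controls it is $\varepsilon S_h^*t$. We call
\[
\mathcal B(t_f)=\frac1{S_h^*}\max_{0\le t\le t_f}\bigl(\mathcal C(t)-\varepsilon S_h^*t\bigr)\ge0
\]
the \emph{rebound}. Let $\tau=\mu t_f$ be the horizon in human lifetimes. We show in Appendix~\ref{A} that
\begin{equation}\label{FB}
\FF\ge-\frac{100\,\mathcal B(t_f)}{(r-1)\tau}.
\end{equation}

In \eqref{sys}, the control $u_1$ also returns immune people to the susceptible class. Unless the contrary is stated, we assume that vaccination is used only when its net effect has the intended sign:
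\begin{equation}\tag{V}\label{V}
u_1(t)\,[S_h(t)-\omega R_h(t)]\ge0\quad\text{for almost all }t.
\end{equation}
This is automatic if $\omega=0$ or $u_1\equiv0$. No condition is placed on $u_2,\dots,u_5$.

\section{Efficiency analysis without disease-induced death}\label{nodeath}

\subsection{The worst case at a given horizon}

Let $g(\zeta)=\zeta-1-\log\zeta$. For $\xi>1$, let $\hat\xi\in(0,1)$ be the solution of the final size relation $g(\hat\xi)=g(\xi)$. If no infection occurs for $\tau$ lifetimes and nobody is vaccinated, then $S_h/S_h^*$ rises to
\[
\bar x(\tau)=r-(r-1)\exp(-\tau).
\]
We introduce two thresholds $0<\tau_1<\tau_0$, which depend only on $r$. The first is the value of $\tau$ at which $\xi=\bar x(\tau)$ satisfies $\xi^2=r\hat\xi$. The second is the value at which $\xi=r\hat\xi$. Both are unique, because $\hat\xi$ decreases as $\xi$ increases. The second equation has the solution $\xi=r\log r/(r-1)$, so
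\[
\tau_0=\log\frac{(r-1)^2}{r(r-1-\log r)} .
\]
Define
\begin{equation}\label{Xi}
\Xi(r,\tau)=\xi-\hat\xi-(r-1)\min(\tau,\tau_0),\qquad \xi=\bar x(\min(\tau,\tau_0)).
\end{equation}
In particular, $\Xi(r,\tau)=\log r-(r-1)\tau_0$ for $\tau\ge\tau_0$.

\begin{theorem}\label{upper}
Let $\delta=0$, and let the five controls be arbitrary subject to \eqref{V}.
\begin{itemize}
\item[(i)] If $\tau\le\tau_1$, then $\mathcal B(t_f)\le\Xi(r,\tau)$.
\item[(ii)] If $\tau>\tau_1$, then
\[
\mathcal B(t_f)\le\Xi(r,\tau)+\frac{r\,(2\sqrt{\mu m}+\mu m)}{r^{1/3}-1}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{B}.\end{proof}

The error term does not depend on the horizon or on the controls. The next result shows that $\Xi$ cannot be replaced by anything smaller.

\begin{theorem}\label{attained}
Let $\delta=0$ and $\alpha_1=1$. Fix $r>1$, $\tau>0$, $\nu>0$ and the parameters $\gamma_h,\sigma,\mu_v,\gamma_v,\eta_h,\eta_v$. If $\mu$ is small enough, and then $b$ is small enough, there is a control $u_2$ with values in $\{0,1\}$ and finitely many switches which, used alone, gives
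\[
\FF\le-\frac{100\,\Xi(r,\tau)}{(r-1)\tau}+\nu\qquad\text{at }t_f=\tau/\mu .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{C}.\end{proof}

Combining these theorems with \eqref{FB} gives the worst-case efficiency.

\begin{corollary}\label{exact}
Fix $r>1$ and $\tau>0$. Consider all parameter sets with $\delta=0$ and this value of $r$, the horizon $t_f=\tau/\mu$, and all controls satisfying \eqref{V}.
\begin{itemize}
\item[(i)] If $\tau\le\tau_1$, then
\[
\inf\FF=100\left(1-\frac{\xi-\hat\xi}{(r-1)\tau}\right),\qquad\xi=\bar x(\tau).
\]
\item[(ii)] For every $\tau$, the infimum of $\FF$ under the additional restriction $\mu m\le\nu$ tends to $-100\,\Xi(r,\tau)/((r-1)\tau)$ as $\nu\to0$.
\end{itemize}
\end{corollary}

As $\tau\to0$ we have $1-\hat\xi\sim\xi-1\sim(r-1)\tau$. The infimum in (i) therefore tends to $-100$.

\subsection{A uniform bound, and the case of vaccination}

\begin{theorem}\label{vacc}
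Let $\delta=0$.
\begin{itemize}
\item[(i)] For all controls satisfying \eqref{V} and all horizons,
\[
\mathcal B(t_f)\le1-\frac{\log r}{r-1}.
\]
In particular, the number of extra infections never exceeds $(3-2\sqrt2)N_h^0<0.172\,N_h^0$.
\item[(ii)] If only $u_1$ is used and \eqref{V} holds, then $\mathcal B(t_f)=0$ and $\FF\ge0$ at every horizon.
\item[(iii)] Condition \eqref{V} cannot be dropped. Fix $\omega$ and $r$ with $\omega(r-1)>1$, and use $u_1\equiv1$ alone. Then $\FF$ is unbounded below as the horizon and the remaining parameters vary.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{D}.\end{proof}

Item (ii) allows vaccination to be stopped and restarted in any way. Outbreaks may follow the interruptions, but they never outweigh the infections already averted.

\section{Efficiency analysis with disease-induced death}\label{withdeath}

When $\delta>0$, an outbreak lowers $N_h$ and thereby raises both forces of infection. This feedback causes the backward bifurcation found in \cite{AKT}, and the arguments for Section~\ref{nodeath} no longer apply. The following bound holds nevertheless.

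\begin{theorem}\label{death}
Let $\rho\le1/2$, and let the five controls be arbitrary subject to \eqref{V}. Then $\mathcal C(t)<2\varepsilon S_h^*t$ for all $t>0$, and $\FF>-100$ at every horizon.
\end{theorem}
\begin{proof}See Appendix~\ref{E}.\end{proof}

By Corollary~\ref{exact}, the constant cannot be improved, even when $\delta=0$. The hypothesis can be read from the bifurcation diagram.

\begin{corollary}
If $f\le1/2$, then Theorem~\ref{death} applies to every endemic equilibrium. If $f>1/2$, then endemic equilibria can exist only for $\mathcal R_0^2>4f(1-f)$, and Theorem~\ref{death} applies to the one with the largest incidence whenever
\begin{equation}\label{thr}
\mathcal R_0^2\ge4f(1-f)+2c_0(2f-1).
\end{equation}
\end{corollary}
\begin{proof}
The first statement follows from $\rho\le f$. The right side of \eqref{equil} exceeds $(1-f+f\zeta)^2\ge4f(1-f)\zeta$, which gives the second. Finally, $\rho\le1/2$ means $\zeta\le(1-f)/f$. The right side of \eqref{equil} exceeds the left side at $\zeta=0$. Under \eqref{thr}, it does not exceed it at $\zeta=(1-f)/f<1$. So the smallest positive root, which has the largest incidence $\Lambda_h(1-\zeta)$, is at most $(1-f)/f$.
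\end{proof}

\begin{remark}
The excluded interval of values of $\mathcal R_0^2$ has length less than $2c_0$, which is of order $\mu_h$. The right side of \eqref{thr} is less than one when $f>1/2+c_0$. Thus Theorem~\ref{death} covers endemic states with $\mathcal R_0<1$.
\end{remark}

\section{Numerical values and discussion}\label{num}

The numbers in this section are evaluations of \eqref{Xi}, and no proof depends on them. Take $r=17$ and a life expectancy of $67$ years, close to the values implied by the simulations of \cite{AKT}. Then $\tau_1$ corresponds to $5.7$ years and $\tau_0$ to $9.0$ years. Table~\ref{tab} gives the infimum in Corollary~\ref{exact}(i). A particular parameter set need not come close to it.

\begin{table}[h]
\centering
\caption{Worst-case efficiency for $\delta=0$, $r=17$ and $1/\mu=67$ years.}\label{tab}
\begin{tabular}{lccc}
\hline
Horizon&$\xi$&$\hat\xi$&$\inf\FF$\\
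\hline
1 year&1.237&0.795&$-85\%$\\
2 years&1.471&0.642&$-73\%$\\
5 years&2.151&0.358&$-50\%$\\
\hline
\end{tabular}
\end{table}

In the limit of short infections, the largest number of extra infections per head is $[\log r-(r-1)\tau_0]/r$. This is $0.040$ at $r=17$. Numerically, its maximum is about $0.107$, near $r=2.55$. The potential harm per head is thus greatest at moderate transmission.

\section{Conclusion}

We studied the efficiency index of \cite{AKT} under arbitrary time-dependent controls, started at an endemic equilibrium and satisfying \eqref{V}. Without disease-induced death, the worst case is given by \eqref{Xi}, exactly for $\tau\le\tau_1$ and in the limit of short infections for all $\tau$. In that setting vaccination alone never does harm. With disease-induced death, the burden is never doubled if $\rho\le1/2$.

Three questions remain open. We do not know whether the error term in Theorem~\ref{upper}(ii) can be removed, whether Theorem~\ref{vacc}(ii) holds for $\delta>0$, or whether Theorem~\ref{death} holds for $\rho>1/2$. We make no claim for initial states away from equilibrium, such as the one simulated in \cite{AKT}.

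\appendix

\section{Comparison inequalities}\label{A}

Differential relations are understood almost everywhere. Solutions of \eqref{sys} stay positive. Let
\[
j=\frac{\chi\lambda_hS_h}{\varepsilon S_h^*},\qquad X(t)=\int_0^t(j-1),
\]
so that $\mathcal B(t_f)=\varepsilon\max_{[0,t_f]}X$. Define $x,e,i,z,y$ by
\begin{equation}\label{aux}
\begin{gathered}
\dot x=\mu(r-x)-\varepsilon j,\qquad \dot e=k_3(j-e),\qquad \dot i=k_4(e-i),\\
\dot z=k_3(x-z),\qquad\dot y=k_4(z-y),
\end{gathered}
\end{equation}
with initial values $1$. For $t<0$ we set these five functions and $j$ equal to $1$, and $X$ equal to $0$. Then \eqref{aux} holds on the whole line, because $\varepsilon=\mu(r-1)$.

Let $T_1$ be an exponential random variable of rate $k_3$. Let $T_2$ be the sum of $T_1$ and an independent exponential variable of rate $k_4$. Then
\[
e(t)=\EE j(t-T_1),\quad i(t)=\EE j(t-T_2),\quad z(t)=\EE x(t-T_1),\quad y(t)=\EE x(t-T_2).
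\]
Averaging the equation for $x$ gives
\begin{equation}\label{zy}
\dot z=\mu(r-z)-\varepsilon e,\qquad\dot y=\mu(r-y)-\varepsilon i .
\end{equation}
We have $E_h=E_h^*e$. The exit rate from $I_h$ is $k_4+\alpha_2u_3(1-\delta)\ge k_4$, so $I_h\le I_h^*i$. Therefore
\begin{equation}\label{FX}
\FF\ge-\frac{100}{t_f}\,\EE X(t_f-T_2),\qquad\text{with equality if }u_3\equiv0 .
\end{equation}
This proves \eqref{FB}. Next, put
\[
p=\frac{\eta_hk_4}{k_{10}},\qquad h=pe+(1-p)i,\qquad n=1+\rho(y-1),\qquad\ell=\frac hn,
\]
\[
v=\frac{E_v+I_v}{E_v^*+I_v^*},\qquad\iota=\frac{I_v}{I_v^*},\qquad
w=\frac{\eta_vE_v+I_v}{\eta_vE_v^*+I_v^*}=qv+(1-q)\iota,
\]
where $q=\eta_vk_9/k_{11}$. Both $p$ and $q$ lie in $[0,1)$.

\begin{lemma}\label{comp}
Assume \eqref{V}. For $t\ge0$ we have $0<x(t)\le\bar x(\mu t)<r$, and
\begin{equation}\label{vec}
j\le\frac{xw}{n},\qquad\dot v\le k_8\bigl[\ell\,(1-b(v-1))-v\bigr],\qquad\dot\iota\le k_9(v-\iota).
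\end{equation}
Moreover,
\begin{equation}\label{loop}
\int_0^t(w-1)\le\max_{0\le t'\le t}\int_0^{t'}(\ell-1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{V}, $S_h/S_h^*$ is a subsolution of the equation for $x$. So $x\ge S_h/S_h^*>0$. The upper bound on $x$ follows from $j\ge0$.

We have $\dot N_h\ge\Lambda_h-\mu N_h-\delta I_h^*i$. By \eqref{zy} and $\delta I_h^*=\rho\varepsilon N_h^*$, the function $N_h^*n$ satisfies the corresponding equation. Thus $N_h\ge N_h^*n>0$. This gives $j\le xw/n$ and $\lambda_v\le\lambda_v^*\ell$.

The box $0\le(E,L,P,N_v)\le(E^*,L^*,P^*,N_v^*)$ is positively invariant under all controls. Indeed $E^*<\Gamma_E$ and $L^*<\Gamma_L$, so on each upper face the corresponding derivative is at most its equilibrium value, zero. Hence
\[
0<S_v\le N_v^*-E_v-I_v=S_v^*\psi,\qquad\psi:=1-b(v-1).
\]
The two differential inequalities in \eqref{vec} follow, on dropping the terms in $u_4$ and using $\chi\le1$.

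To prove \eqref{loop}, divide the inequality for $v$ by $\psi$ and integrate. We have
\[
\int_0^t\frac{\dot v}{\psi}=-\frac{\log\psi(t)}{b}\ge v(t)-1,\qquad
\frac v\psi-1=\frac{(1+b)(v-1)}{\psi}\ge(1+b)(v-1).
\]
So $X_v=\int_0^t(v-1)$ satisfies $\dot X_v\le k_8[\int_0^t(\ell-1)-(1+b)X_v]$. The right side $M$ of \eqref{loop} is nonnegative, and therefore $X_v\le M/(1+b)\le M$ on $[0,t]$. Similarly $X_\iota=\int_0^t(\iota-1)$ satisfies $\dot X_\iota\le k_9(X_v-X_\iota)$, so $X_\iota\le M$.
\end{proof}

We call $t\ge0$ a \emph{record time} if $X(t)=\max_{[0,t]}X$. Suppose that $\delta=0$. Then $n=1$, and $\int_0^{t'}(\ell-1)$ is an average of earlier values of $X$. At a record time, Lemma~\ref{comp} therefore gives
\begin{equation}\label{record}
\int_0^tj\Bigl(1-\frac1x\Bigr)\ge\int_0^t(j-w)\ge0 .
\end{equation}

\section{Proof of Theorem~\ref{upper}}\label{B}

We first bound the depth to which $x$ can fall in terms of the height it has reached.

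\begin{lemma}\label{refl}
Let $\delta=0$ and assume \eqref{V}. If $x(t)\le1$ and $x_+=\max_{[0,t]}x$, then
\[
g(x(t))\le g(x_+)+r(2\sqrt{\mu m}+\mu m).
\]
\end{lemma}

\begin{proof}
By \eqref{vec}, $\dot v\le k_8(h-v)$ wherever $v\ge1$. Hence
\[
\frac{d}{dt}(v-1)_+\le k_8[(h-1)_+-(v-1)_+],\qquad
\frac{d}{dt}(\iota-1)_+\le k_9[(v-1)_+-(\iota-1)_+].
\]
Together with Jensen's inequality, this gives $(w(t)-1)_+\le\EE(j(t-T)-1)_+$. Here $T$ is a sum of independent exponential variables of rates $k_3,k_4,k_8,k_9$, of which the second and fourth are included independently with probabilities $1-p$ and $1-q$. Thus $\EE T\le m$. Let
\[
Q(t)=\int_0^\infty\PP(T>t')\,(j(t-t')-1)_+\,dt' .
\]
Then
\[
\dot Q=(j-1)_+-\EE(j(t-T)-1)_+\le(j-1)_+-(j/x-1)_+ .
\]
We draw two consequences.

(a) The function $g(x)+\varepsilon Q$ is nonincreasing while $x\le1$. If $j\ge1$, its derivative is at most $\mu(r-x)(1-1/x)\le0$. If $j<1$, then $\dot x>0$ and $\dot Q\le0$.

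(b) We always have $\dot Q\le j(1-1/x)_+$. So $H=g(\max(x,1))+\varepsilon Q$ satisfies $\dot H\le\mu r$.

Let $t_1$ be the last time in $[0,t]$ at which $x=1$. By (a), $g(x(t))\le H(t_1)$. By \eqref{aux} and $0<x<r$, the integral of $\varepsilon j$ over any interval of length $d$ is at most $r(1+\mu d)$. Hence the mean of $\varepsilon Q$ over $[t_1-d,t_1]$ is at most $mr(\mu+1/d)$. Choose a point of this interval at which $\varepsilon Q$ does not exceed its mean, and apply (b) from that point. We obtain
\[
H(t_1)\le g(x_+)+mr(\mu+1/d)+\mu rd .
\]
Now take $d=\sqrt{m/\mu}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $t$ maximize $X$ on $[0,t_f]$. From \eqref{aux} and \eqref{record},
\begin{equation}\label{two}
\varepsilon X(t)=1-x(t)-\mu\int_0^t(x-1),\qquad
g(x(t))\le\mu\int_0^t(r-x)\Bigl(1-\frac1x\Bigr).
\end{equation}
Also $x(t)\le1$, since
\[
1-x(t)=\varepsilon\Bigl[X(t)-\mu\int_0^t\exp(-\mu(t-t'))X(t')\,dt'\Bigr]\ge0 .
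\]
Let $\xi$ be as in \eqref{Xi}. Then $\xi\le r\hat\xi$, with equality if $\tau\ge\tau_0$. Put
\[
\kappa=\frac{\hat\xi}{1-\hat\xi},\qquad
\Phi(\zeta)=\int_1^\zeta\frac{\zeta'-1}{r-\zeta'}\,d\zeta',\qquad
\pi_k(\zeta)=k(r-\zeta)\Bigl(1-\frac1\zeta\Bigr)-(\zeta-1).
\]
Direct integration gives $\Xi(r,\tau)=1-\hat\xi-\Phi(\xi)$. We also have $(kg-\Phi)'(\zeta)=\pi_k(\zeta)/(r-\zeta)$.

The tangent inequality for $g$ at $\hat\xi$ reads $1-\zeta\le1-\hat\xi+\kappa[g(\zeta)-g(\xi)]$. Therefore
\begin{equation}\label{K}
\mathcal B(t_f)-\Xi(r,\tau)\le K-[\kappa g(\xi)-\Phi(\xi)],\qquad
K:=\kappa g(x(t))-\mu\int_0^t(x-1).
\end{equation}

(i) By \eqref{two}, $K\le\mu\int_0^t\pi_\kappa(x)$. The function $\pi_\kappa$ vanishes at $1$ and increases as long as $\zeta^2\le r\hat\xi$. For $\tau\le\tau_1$ this range contains $(0,\xi]$. Since $x(t')\le\bar x(\mu t')\le\xi$,
\[
K\le\int_0^\tau\pi_\kappa(\bar x(\tau'))\,d\tau'=\kappa g(\xi)-\Phi(\xi).
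\]
With \eqref{K}, this proves (i).

(ii) Let $\kappa_0=1/(r-1)$. Then $\kappa\ge\kappa_0$, because $r\hat\xi\ge1$. Moreover
\[
\pi_{\kappa_0}(\zeta)=-\frac{r(\zeta-1)^2}{(r-1)\zeta}\le0 .
\]
Let $x$ attain its maximum $x_+$ over $[0,t]$ at time $t_+$. By \eqref{two} and $\mu\ge\dot x/(r-x)$,
\[
\kappa_0g(x(t))-\mu\int_0^t(x-1)\le\mu\int_0^{t_+}\pi_{\kappa_0}(x)
\le\int_0^{t_+}\frac{\pi_{\kappa_0}(x)\,\dot x}{r-x}=\kappa_0g(x_+)-\Phi(x_+).
\]
Adding $\kappa-\kappa_0$ times the inequality of Lemma~\ref{refl}, we get
\[
K\le\kappa g(x_+)-\Phi(x_+)+\kappa r(2\sqrt{\mu m}+\mu m).
\]
The function $\kappa g-\Phi$ increases on $[1,r\hat\xi]$ and decreases on $[r\hat\xi,r)$. If $\tau\le\tau_0$, then $x_+\le\xi\le r\hat\xi$. If $\tau\ge\tau_0$, then $\xi=r\hat\xi$. In both cases $\kappa g(x_+)-\Phi(x_+)\le\kappa g(\xi)-\Phi(\xi)$.

It remains to bound $\kappa$. Since $g(1/\xi)\le g(\xi)$, we have $\xi\hat\xi\le1$. Since $\tau>\tau_1$, we have $r\hat\xi<\xi^2$. Thus $r\hat\xi^3<1$, which gives $\kappa<1/(r^{1/3}-1)$. Now (ii) follows from \eqref{K}.
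\end{proof}

\section{Proof of Theorem~\ref{attained}}\label{C}

When $\delta=0$ and only $u_2$ is used, $N_h$ and $N_v$ are constant. The model reduces to \eqref{aux} together with
\begin{equation}\label{red}
j=\chi xw,\qquad\dot v=k_8[\chi h(1-b(v-1))-v],\qquad\dot\iota=k_9(v-\iota).
\end{equation}
For fixed $\mu$ and a fixed function $\chi(t)$, the solution on $[0,t_f]$ depends continuously on $b\ge0$. So it suffices to treat $b=0$. We may also assume $\tau\le\tau_0$, since otherwise we leave the system at equilibrium until time $(\tau-\tau_0)/\mu$. By \eqref{FX}, we must bring $\varepsilon\,\EE X(t_f-T_2)$ above any given number less than $\Xi(r,\tau)$.

Fix $\tau'\in(0,\tau)$, and put $\xi=\bar x(\tau')$ and $t_1=\tau'/\mu$. Below, $c$ and $C$ denote positive constants independent of small $\mu$ and of the small number $d$ introduced in Step~2. Let
\begin{equation}\label{Y}
Y=\frac e{k_3}+\frac{(1-p)i}{k_4}+\frac v{k_8}+\frac{(1-q)\iota}{k_9},
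\qquad\text{so that}\qquad \dot Y=j-w-(1-\chi)h .
\end{equation}
If $\chi=1$ on $[t,t+1]$, then
\begin{equation}\label{harn}
w(t+1)\ge cY(t).
\end{equation}
To see this, drop the source $j\ge0$ from the linear chain $e\to i\to v\to\iota$. Each of the four initial values then contributes to $w(t+1)$ with a positive coefficient.

\emph{Step 1: the campaign.} On $[0,t_1]$, take $\chi=0$ until $Y=\mu$, then $\chi=1$ until $Y=2\mu$, then $\chi=0$ until $Y=\mu$, and so on. There are finitely many switches, because $|\dot Y|\le CY$. While $\chi=0$, we have $j=0$ and $Y$ decreases exponentially. The first phase thus lasts a time $O(\log(1/\mu))$, and $j\le C\mu$ on all of $[0,t_1]$. It follows that $x\ge1$ there, so $Y$ is nondecreasing while $\chi=1$. Hence
\[
x(t_1)=\xi+O(\mu),\qquad\mu\le Y(t_1)\le2\mu .
\]

\emph{Step 2: the outbreak.} Take $\chi=1$ after $t_1$, and fix $\nu'\in(0,1-\hat\xi)$. We claim that if $d>0$ is small, and then $\mu$ is small, there is a time $t_2\in[t_1,t_1+3d/\mu]$ with $x(t_2)\le\hat\xi+\nu'$.

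Suppose not. On this interval, the derivative of $g(x)+\varepsilon Y$ is $\mu(r-x)(1-1/x)=O(\mu)$. So
\[
|g(x)+\varepsilon Y-g(\xi)|\le C(d+\mu),
\]
and in particular $Y\le C/\mu$. The integral of $\varepsilon j$ over the interval is at most $C$, and $j(t+1)\ge cY(t)$ by \eqref{harn}. Hence there is $t'\in[t_1+d/\mu,t_1+2d/\mu]$ with $\varepsilon Y(t')\le C\mu/d$. Then $g(x(t'))\ge g(\xi)-Cd-C\mu/d$.

The maximum of $g$ on $[\hat\xi+\nu',(1+\xi)/2]$ is less than $g(\xi)$. So $x(t')>(1+\xi)/2$ if $d$ and then $\mu$ are small. Since $\dot x\le\mu r$, it follows that $x\ge1+c$ on $[t_1,t']$. There $\dot Y=(x-1)w\ge cw$, and \eqref{harn} gives $Y(t+2)\ge(1+c)Y(t)$. Thus $Y(t')\ge\mu(1+c)^{d/(2\mu)-1}$. This contradicts $Y\le C/\mu$ and proves the claim.

\emph{Step 3: the count.} Take $d$ so small that also $\tau'+3d<\tau$. We use the identity in \eqref{two}, which holds at all times, the bound $x(t)\le\bar x(\mu t)$, and $\dot X\ge-1$. They give
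\[
\varepsilon X(t)\ge\Xi(r,\tau')-\nu'-3rd-(r-1)(\tau-\tau')\qquad(t_2\le t\le t_f).
\]
Moreover $\varepsilon X\ge-(r-1)\tau$ on $(-\infty,t_f]$, and $\PP(T_2>t_f-t_2)\to0$ as $\mu\to0$. The result follows on choosing, in this order, $\tau'$ close to $\tau$ and $\nu'$, $d$, $\mu$ small.\qed

\section{Proof of Theorem~\ref{vacc}}\label{D}

Define a nondecreasing convex function $W$ on $\mathbb R$ by $W(1)=0$ and
\[
W'(\zeta)=\frac{r-1/\zeta}{r-1}\quad(\zeta\ge1/r),\qquad W'(\zeta)=0\quad(\zeta\le1/r).
\]
Suppose that $\tilde x>0$ satisfies $\dot{\tilde x}=\mu(r-\tilde x)-\varepsilon j-\dot U$ and $\tilde x(0)=1$, where $U$ is nondecreasing and $U(0)=0$. For $\zeta>0$ we have
\[
\varepsilon+\mu(1-1/\zeta)\le\varepsilon W'(\zeta),\qquad\mu(r-\zeta)W'(\zeta)\le\varepsilon .
\]
The second inequality follows from $(r-\zeta)(r-1/\zeta)\le(r-1)^2$. Differentiating $\varepsilon X+W(\tilde x)$ and using both, we obtain
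\begin{equation}\label{W}
\varepsilon X(t)+W(\tilde x(t))+\mu\int_0^tj\Bigl(1-\frac1{\tilde x}\Bigr)\le-\int_0^tW'(\tilde x)\,\dot U .
\end{equation}

(i) Take $\tilde x=x$ and $U=0$. At a record time, \eqref{record} and \eqref{W} give
\[
\varepsilon X\le-W(1/r)=1-\frac{\log r}{r-1}.
\]
Since $\log r\ge2(r-1)/(r+1)$, the number of extra infections is at most
\[
\frac{r-1}{r(r+1)}N_h^0\le(3-2\sqrt2)N_h^0 .
\]

(ii) Take $\tilde x=S_h/S_h^*$ and $\dot U=u_1(S_h-\omega R_h)/S_h^*\ge0$. Now $j=\tilde xw>0$, and $v,\iota$ satisfy the differential equations in \eqref{red} with $\chi=1$. We first show that
\begin{equation}\label{floor}
\tilde x\ge1-U .
\end{equation}
By convexity, $\frac{d}{dt}g(e)\le k_3[g(j)-g(e)]$, and so $\int_0^tg(e)\le\int_0^tg(j)$. The same argument applies to $i$ and $\iota$. It also applies to $v$, because $g'(v)(v-1)\ge0$ gives $\frac{d}{dt}g(v)\le k_8g'(v)(h-v)$. Since $h$ and $w$ are convex combinations, we get $\int_0^tg(w)\le\int_0^tg(j)$. This says that
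\[
\int_0^tj\Bigl(1-\frac1{\tilde x}\Bigr)\ge\int_0^t\log\tilde x .
\]
On the other hand, $\mu(r-\zeta)(1-1/\zeta)\le\varepsilon(1-1/\zeta)\le\varepsilon\log\zeta$. The equation for $\tilde x$ then gives
\[
g(\tilde x(t))\le\int_0^t\Bigl(\frac1{\tilde x}-1\Bigr)\dot U .
\]
Let $\nu\in(0,1)$, and suppose that $\tilde x=1-\nu-U$ for the first time at $t$. On $[0,t]$ we then have $\tilde x\ge1-\nu-U>0$. So the last integral is at most
\[
g(1-\nu-U(t))-g(1-\nu)<g(\tilde x(t)).
\]
This contradiction proves \eqref{floor}.

At a record time, \eqref{record} gives $\int_0^tj(1-1/\tilde x)=\int_0^t(j-w)\ge0$. Both $W$ and $W'$ are nondecreasing, so \eqref{W} and \eqref{floor} yield
\[
\varepsilon X(t)\le-W(\tilde x(t))-\int_0^tW'(1-U)\,\dot U=W(1-U(t))-W(\tilde x(t))\le0 .
\]
Thus $\mathcal B=0$, and $\FF\ge0$ by \eqref{FB}.

(iii) With $u_1\equiv1$, the function $\tilde x=S_h/S_h^*$ satisfies
\[
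\dot{\tilde x}=\mu(r-\tilde x)-\varepsilon j-\tilde x
+\omega\Bigl(r-\tilde x-\frac{\varepsilon e}{k_3}-\frac{\varepsilon\gamma_hi}{k_3k_4}\Bigr),\qquad j=\tilde xw .
\]
Let $\mu,b\to0$, with $r$ and $\gamma_h,\sigma,\mu_v,\gamma_v,\eta_h,\eta_v$ fixed. On bounded intervals, the solution converges to that of the system with $\mu=\varepsilon=b=0$. In that system $\tilde x$ increases from $1$ to $\omega r/(1+\omega)>1$.

The derivatives of $e,i,v,\iota$ then satisfy a cooperative linear system with nonnegative forcing and zero initial values. So these four functions are nondecreasing, and $w\ge1$. By \eqref{Y}, $\dot Y=(\tilde x-1)w$, whence $Y\to\infty$. If $e$ were bounded, the other three functions would be bounded too. Thus $e\to\infty$, and so $i\to\infty$. Since $\FF=100(1-t_f^{-1}\int_0^{t_f}i)$, it suffices to take $t_f$ large and then $\mu$ and $b$ small.\qed

\section{Proof of Theorem~\ref{death}}\label{E}

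Put
\[
\varphi(\zeta)=\frac1{1+\rho(\zeta-1)},\qquad A(t)=\int_0^t(j\varphi(x)-1),\qquad
D=\frac{z-1}{k_3}+\frac{y-1}{k_4},
\]
with $A=0$ for $t<0$. The next two lemmas compare the two sides of \eqref{loop} with $A$.

\begin{lemma}\label{up}
For $t\ge0$,
\[
\int_0^t(\ell-1)\le p\,\EE A(t-T_1)+(1-p)\,\EE A(t-T_2)+\frac{p\rho\,(y(t)-1)}{k_4}.
\]
\end{lemma}

\begin{proof}
For a path $\psi$ with values in $(0,r)$, let
\[
\mathcal A[\psi](t)=\frac1\varepsilon\int_0^t\bigl[\mu(r-\psi)\varphi(\psi)-\varepsilon\bigr]
-\frac1\varepsilon\int_1^{\psi(t)}\varphi(\zeta)\,d\zeta .
\]
By \eqref{aux} and \eqref{zy},
\[
\mathcal A[x]=A,\qquad\mathcal A[y](t)=\int_0^t(i\varphi(y)-1).
\]
The function $\varphi$ is convex and nonincreasing. Hence $(r-\zeta)\varphi(\zeta)$ and $-\int_1^\zeta\varphi$ are convex on $(0,r)$, and $\mathcal A[\psi](t)$ is convex in $\psi$. Jensen's inequality gives
\[
\mathcal A[z](t)\le\EE A(t-T_1),\qquad\mathcal A[y](t)\le\EE A(t-T_2).
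\]
Since $z=y+\dot y/k_4$, the tangent inequality for $\mathcal A$ at $y$ gives
\[
\mathcal A[z]\ge\mathcal A[y]+\frac{i\varphi(y)-1}{k_4}.
\]
Since $e=i+\dot i/k_4$ and $\varphi'=-\rho\varphi^2$, integration by parts gives
\[
\int_0^t(e\varphi(y)-1)=\mathcal A[y]+\frac{i\varphi(y)-1}{k_4}+\frac\rho{k_4}\int_0^t\varphi(y)^2\,i\,\dot y .
\]
By \eqref{zy}, $i\dot y\le(r-y)\dot y/(r-1)$. The last integral is therefore at most
\[
\int_1^{y(t)}\varphi(\zeta)^2\,\frac{r-\zeta}{r-1}\,d\zeta\le y(t)-1,
\]
because the integrand is at least $1$ on $(0,1]$ and at most $1$ on $[1,r)$. Thus
\[
\int_0^t(e\varphi(y)-1)\le\mathcal A[z]+\frac{\rho(y-1)}{k_4}.
\]
The lemma follows, since $\ell=[pe+(1-p)i]\varphi(y)$.
\end{proof}

\begin{lemma}\label{low}
If $\rho\le1/2$, then for $t\ge0$,
\[
\int_0^t(w-1)\ge A(t)-(1-2\rho)\int_0^tj(x-1)-\rho D(t).
\]
\end{lemma}

\begin{proof}
By \eqref{vec},
\[
w\ge\frac{jn}x=j\Bigl(\frac{1-\rho}x+\rho\Bigr)+\rho j\Bigl(\frac yx-1\Bigr).
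\]
Since $\rho x\varphi(x)\le1$ and $\rho\le1-\rho$,
\[
\frac{1-\rho}x+\rho-\varphi(x)+(1-2\rho)(x-1)=(x-1)^2\Bigl[\frac{1-\rho}x-\rho^2\varphi(x)\Bigr]\ge0 .
\]
So it suffices to prove that $\int_0^tj(y/x-1)\ge-D(t)$.

Let $G=y\,g(x/y)+(k_4/k_3)\,y\,g(z/y)$. Then $G\ge0$ and $G(0)=0$. From \eqref{aux},
\[
\dot G=\dot x\Bigl(1-\frac yx\Bigr)+\dot y\,g\Bigl(\frac xz\Bigr)-\Bigl(1+\frac{k_4}{k_3}\Bigr)\dot y\log\frac zy .
\]
Here $\dot y\log(z/y)\ge0$ by \eqref{aux}, and $\dot y\le\mu r$ by \eqref{zy}. Substituting for $\dot x$, we obtain
\[
\varepsilon j\Bigl(\frac yx-1\Bigr)\ge\dot G+\mu r\Bigl[\frac yx-1-g\Bigl(\frac xz\Bigr)\Bigr]+\mu(x-y).
\]
Using $\zeta-1\ge\log\zeta$ twice, we see that the bracket is at least
\[
-\log\frac zy-\Bigl(\frac xz-1\Bigr)\ge-\Bigl(\frac zy-1\Bigr)-\Bigl(\frac xz-1\Bigr)
=-\frac d{dt}\Bigl(\frac{\log y}{k_4}+\frac{\log z}{k_3}\Bigr).
\]
Its integral is thus at least $-D(t)$. Also $\int_0^t(x-y)=D(t)$. Hence
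\[
\varepsilon\int_0^tj\Bigl(\frac yx-1\Bigr)\ge-\mu(r-1)D(t)=-\varepsilon D(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{death}]
By \eqref{FX}, it suffices to show that $X(t)<t$ for all $t>0$. This holds for small $t$, because $j\le xw/n\to1$ as $t\to0$. Suppose that it first fails at time $t>0$. Then
\begin{equation}\label{tails}
\int_{t'}^tj\ge2(t-t')\qquad(0\le t'\le t).
\end{equation}

\emph{Step 1: $x<2$ on $[0,t]$.} The weight $\exp(-\mu(t-t'))$ is positive and increasing in $t'$. By \eqref{tails} and integration by parts, the integral of $j-2$ against this weight is nonnegative. Therefore
\[
-1<x(t)-1=\varepsilon\int_0^t\exp(-\mu(t-t'))\,(1-j(t'))\,dt'\le1-\bar x(\mu t).
\]
So $x\le\bar x(\mu t)<2$ on $[0,t]$.

\emph{Step 2: $\int_{t'}^tj(x-1)\le0$ for all $t'\in[0,t]$.} First suppose that $x(t')=1$. Put $d=t-t'$ and $C=\int_{t'}^tj\ge2d$. Let $\dot\psi=j-\mu\psi$ with $\psi(t')=0$. On $[t',t]$,
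\[
\frac{x-1}\varepsilon\le\frac{1-\exp(-\mu d)}\mu-\psi\le\frac{2d}{2+\mu d}-\psi\le\frac C{2+\mu d}-\psi .
\]
Since $C=\psi(t)+\mu\int_{t'}^t\psi$, the Cauchy--Schwarz inequality gives
\[
\int_{t'}^tj\psi=\frac{\psi(t)^2}2+\mu\int_{t'}^t\psi^2\ge\frac{C^2}{2+\mu d}.
\]
The claim follows in this case. If $x(t')>1$, move $t'$ back to the last earlier time at which $x=1$. If $x(t')<1$, move it forward to the next time in $[t',t]$ at which $x=1$, or to $t$ if there is none. Neither move decreases the integral, so the claim holds for every $t'$.

\emph{Step 3: the contradiction.} We have $\varphi(x)\ge1-\rho(x-1)$. By Step~2 and \eqref{tails}, $A(t)-A(t')\ge t-t'$ for $0\le t'\le t$. Consequently
\[
A(t'-T_k)\le A(t)-\min(T_k,t)\qquad(0\le t'\le t,\ k=1,2).
\]
Let $d_1=\PP(T_1\le t)/k_3$ and $d_2=\PP(T_2\le t)/k_4$. Then $\EE\min(T_1,t)=d_1$ and $\EE\min(T_2,t)=d_1+d_2$. By Step~1, $(z-1)/k_3\le d_1$ and $(y-1)/k_4\le d_2$ on $[0,t]$. Lemmas~\ref{up} and~\ref{low}, with Step~2, now give
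\begin{align*}
\max_{0\le t'\le t}\int_0^{t'}(\ell-1)&\le A(t)-(d_1+d_2)+p(1+\rho)d_2,\\
\int_0^t(w-1)&\ge A(t)-\rho(d_1+d_2).
\end{align*}
By \eqref{loop} and $\rho\le1/2$, it follows that
\begin{equation}\label{last}
d_1+d_2\le2(1+\rho)\,p\,d_2 .
\end{equation}
But $d_1\ge(k_4/k_3)d_2>0$ and $p\le k_4/(k_4+\gamma_h)$. So \eqref{last} implies
\[
2(1+\rho)\ge\frac{(k_3+k_4)(k_3+k_4-\mu)}{k_3k_4}\ge4-\frac\mu{k_3}-\frac\mu{k_4}
=2+\frac{\gamma_h}{k_3}+\frac{\delta+\sigma}{k_4}>2+2f .
\]
This contradicts $\rho\le f$.
\end{proof}

\end{document}
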